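# Multiprocessor scheduling as random energy model: a sharp threshold for the ground states

Claude

*Autonomous unpublished manuscript*

Multiprocessor scheduling asks for the most even distribution of $N$ jobs over $q$ processors. Bauke, Franz and Mertens conjectured that, for random running times and fixed $q$, the lowest costs are distributed like the smallest entries in a table of independent random numbers. We prove this for independent running times with a common density of bounded variation on $[0,1]$, and we determine how far $q$ can grow with $N$. Let $v$ be the variance of a running time divided by its second moment, and let $q_c=N/(2v\ln^3N)$. With the smoothed density of states of the given instance as normalisation, the random energy prediction is correct for $2\le q\le(1-\varepsilon)q_c$ and wrong for $(1+\varepsilon)q_c\le q\le N/\ln^2N$. Below the threshold we obtain the limit law of the optimal makespan, and the best schedules have vanishing overlaps.

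## 1. Introduction

The random energy model (REM) of Derrida [1] replaces the energies of a disordered system by independent random numbers. For an optimisation problem whose exponentially many costs are computed from only $N$ random inputs, this looks like a crude approximation. Yet for the partitioning of $N$ random numbers into two subsets it gives the exact limit law of the best solutions. This was predicted by Mertens [2] and proven by Borgs, Chayes and Pittel [3].

Bauke, Franz and Mertens [4] conjectured that the same holds for $q$ subsets, that is, for the *multiprocessor scheduling problem* (MSP). To our knowledge this has remained open for every $q\ge3$. The conjecture leads to a broader question. As $q$ grows, a good schedule has to satisfy more constraints with fewer numbers in each, and two schedules have more ways to agree on part of the processors. How many processors can there be before the REM fails?

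For independent running times with a common density of bounded variation on $[0,1]$, we prove the conjecture for the low lying levels and show that it extends up to a sharp threshold of order $N/\ln^3N$. For uniform running times the threshold is $2N/\ln^3N$. From there up to $N/\ln^2N$ processors, the REM predicts levels that do not exist.

Section 2 defines the MSP and reviews what is known. Section 3 states the results and explains the threshold. In section 4 we compute the density of states of a given instance, and in section 5 we describe the schedules that contribute to it. Section 6 carries this information down to the scale of the ground state. Poisson statistics are derived in section 7, and their breakdown in section 8.

## 2. The multiprocessor scheduling problem

An instance is a vector $a=(a_1,\dots,a_N)$ of running times. For a set $B$ of jobs write $A_B=\sum_{i\in B}a_i$ and $V_B=\sum_{i\in B}a_i^2$, and let $A$ and $V$ be the sums over all jobs. A *schedule* $\sigma\in\{1,\dots,q\}^N$ gives processor $j$ the set $B_j=\{i:\sigma_i=j\}$, with $n_j=|B_j|$ jobs and load $S_j=A_{B_j}$. The numbers $n_j$ are not constrained. The imbalance of the schedule is

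$$X(\sigma)=(S_j-A/q)_{j\le q}\in\mathbb V_q:=\Big\{x\in\mathbb R^q:\sum_jx_j=0\Big\}.\tag{1}$$

Let $K\subset\mathbb V_q$ be any convex body that is invariant under permutations of the coordinates, and let $|K|$ be its $(q-1)$-dimensional volume. The cost function is

$$H(\sigma)=\min\{h\ge0:X(\sigma)\in hK\}.\tag{2}$$

The ball of radius $\sqrt{N(q-1)/q}$ gives the Potts energy of [4]. The simplex $\{\max_jx_j\le1\}$ gives $\max_jS_j-A/q$, the excess of the makespan over the mean load.

Schedules that differ by a relabelling of the processors define the same partition. We choose one representative of each partition, independently of $a$, and denote their ordered costs by $H_1\le H_2\le\dots$

The $a_i$ are independent with a common density $\rho$ of bounded variation on $[0,1]$, with first and second moments $\mu_1$ and $\mu_2$. The number $q\ge2$ may depend on $N$. We write

$$m=\frac Nq,\qquad L=\ln N,\qquad v=1-\frac{\mu_1^2}{\mu_2}.\tag{3}$$

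For the uniform density $v=1/4$. Two schedules are compared through the operator norm of their overlap matrix,

$$R(\sigma,\sigma')_{jl}=\frac{|B_j\cap B_l'|}{m}-\frac1q.\tag{4}$$

The case $q=2$ is well understood. Karmarkar, Karp, Lueker and Odlyzko [5] found the order of the optimum, and its limit law is the theorem of [3]. Borgs, Chayes, Mertens and Nair [6] proved the local REM conjecture of [4] at higher energies. Related results hold for spin glasses [7] and for randomly thinned linear energies [8].

Much less is known for $q\ge3$. Bauke, Mertens and Engel [9] calculated the mean number of schedules with a given imbalance. The closest rigorous work is that of Bovier and Kurkova [10]. They proved Poisson convergence for fixed $q$ and uniform running times, under the restriction that every processor receives exactly $N/q$ jobs. They left the unrestricted problem as a conjecture, because their moment calculation requires control of all tuples of schedules with linearly dependent loads. We know of no limit law for growing $q$.

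## 3. REM approach

A REM for the MSP draws $M=q^N/q!$ imbalances independently from a density of states. We take the density of the given instance, smoothed on the scale $\eta=N^{-20}$. This scale is far coarser than that of the ground state. Let $\gamma$ denote the centred Gaussian density with covariance $\eta^2I$, on whichever Euclidean space contains its argument. The smoothed density at the origin is

$$f_q(a)=q^{-N}\sum_\sigma\gamma(X(\sigma)),\tag{5}$$

where the sum runs over all schedules. The predicted number of levels below $h$ is then

$$\Lambda(h)=M f_q(a)\,|K|\,h^{q-1}.\tag{6}$$

**Theorem 1.** *Under the assumptions of section 2, fix $\varepsilon>0$ and let $N\to\infty$.*

*(a) Suppose $m\ge(2v+\varepsilon)L^3$. For every fixed $k$, the tuple $(\Lambda(H_1),\dots,\Lambda(H_k))$ converges in distribution to $(w_1,w_1+w_2,\dots,w_1+\dots+w_k)$, where the $w_i$ are independent exponential variables of mean one. For any two of the corresponding schedules, $\|R\|\to0$ in probability. If $q$ is fixed, the vectors $(Mf_q(a))^{1/(q-1)}X(\sigma)$ of the representatives converge to a Poisson process of unit intensity on $\mathbb V_q$.*

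*(b) Suppose $L^2\le m\le(2v-\varepsilon)L^3$. For every fixed $C$, we have $\Lambda(H_1)>N^C$ with probability tending to one.*

The normalisation can be evaluated. Put $\omega=L^{3/4}m^{-1/2}$.

**Theorem 2.** *Under the assumptions of section 2, if $m\ge L^2$, then with probability tending to one*

$$f_q(a)=(2\pi V/q)^{-(q-1)/2}\,e^{O(q\omega)}.\tag{7}$$

For $q\le N^{1/3}/L$ we may therefore replace $f_q(a)$ by $(2\pi\mu_2m)^{-(q-1)/2}$ in Theorem 1(a). For fixed $q$, uniform running times and the Potts energy, this is the law conjectured in equations (29) and (30) of [4]. The last sentence of (a) settles the unrestricted case left open in [10].

The simplex has volume $\sqrt q\,q^{q-1}/(q-1)!$. Hence, if $q\to\infty$ and $m\ge(2v+\varepsilon)L^3$, the optimal makespan is, in probability,

$$\min_\sigma\max_jS_j=\frac Aq+(1+o(1))\,\frac{\sqrt{2\pi\mu_2Nq}}{e^2}\;q^{-N/(q-1)}.\tag{8}$$

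The threshold comes from the processor with the fewest jobs. Among schedules with nearly equal loads, $n_j$ has variance about $vm$. When $q$ is nearly linear in $N$, the smallest $n_j$ is thus about $m-\Delta$ with $\Delta=\sqrt{2vmL}$. At the predicted ground state this processor must hit the mean load to precision $q^{-m}$. There are only about $e^mq^{m-\Delta}$ sets of the required size. They suffice if $\Delta L<m$, which is the condition $m>2vL^3$.

The proof builds on the explanation of the REM given in [4]: the less significant digits of the $a_i$ act as noise. We show that $f_q$ hardly depends on this noise, and that low lying schedules are pairwise almost orthogonal. A dilation argument then gives all factorial moments that we need, without counting linearly dependent tuples.

From now on $m\ge L^2$, so $\omega\le L^{-1/4}$, and $N$ is large. Constants $c,C>0$ may depend on $\rho$ and on parameters declared fixed. A quantity is *negligible* if it is $O(\exp(-cL^{3/2}))$. It stays negligible when multiplied by a power of $N$. Since $qL=o(N)$, the quantity $N^{Cq}e^{-cN}$ is negligible.

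The permutations act irreducibly on $\mathbb V_q$, so the John ellipsoid of $K$ is a centred ball. Rescaling $K$ does not change $\Lambda(H_i)$. We may thus assume that $K$ contains the unit ball and lies in the ball of radius $q$.

## 4. Density of states

In this section $a\in[-2,2]^N$ is deterministic and there are $r\le q$ processors, with $m_r=N/r$. We write $a^W$ for the vector in which the running times of the jobs in $W$ are set to zero. Let $P_0$ be the uniform measure on schedules and put

$$P_a(\sigma)=\frac{P_0(\sigma)\,\gamma(X(\sigma))}{f_r(a)},\qquad u_r(a)=\ln f_r(a)+\frac{r-1}2\ln\frac{2\pi V}{r},\tag{9}$$

with $f_1=1$ and $u_1=0$. Averages are written $\langle\cdot\rangle_0$ and $\langle\cdot\rangle_a$.

We must exclude instances that lie close to a lattice. With $T=N^{21}$ and a small constant $\kappa>0$, define

$$Q(B)=\min_{1/2\le t\le T}\sum_{i\in B}\sin^2(ta_i),\qquad d(a)=\frac1N\max_{1/2\le t\le T}\#\{i:\sin^2(ta_i)<8\kappa\}.\tag{10}$$

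Note that $V_B\ge4Q(B)$, and that $d(a)\le7/8$ implies $Q(\{1,\dots,N\})\ge\kappa N$.

The set $\{x\in[-2,2]:\sin^2(tx)<16\kappa\}$ has measure $O(\sqrt\kappa)$, uniformly in $t\ge1/2$. Fix $\kappa$ so that this measure is at most $1/(32\sup\rho)$. Now apply Hoeffding's inequality on a grid of values of $t$ with spacing $\kappa$. It shows that a vector of independent coordinates, with densities bounded by $\sup\rho$, has probability at most $e^{-cN}$ of lying in $[-2,2]^N$ with $d>1/16$.

We start with a one-dimensional local limit theorem. Let $\varphi_s$ be the centred normal density of variance $s^2$.

**Lemma 3.** *Let $\xi_i$ be independent Bernoulli variables with means $p_i$, and suppose that $\sum_ip_i(1-p_i)\sin^2(ta_i)\ge cL^2$ for $1/2\le t\le T$. Let $g$ be the density of $\sum_i(\xi_i-p_i)a_i$ plus an independent centred Gaussian with standard deviation in $[\eta/2,\eta]$. With $s^2=\sum_ip_i(1-p_i)a_i^2$,*

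$$\|g-\varphi_s\|_\infty\le Cs^{-2},\qquad\|g''-\varphi_s''\|_\infty\le Cs^{-4}.$$

*Proof.* We have $cL^2\le s^2\le N$, and the characteristic function satisfies

$$|\hat g(t)|\le\exp\Big(-2\sum_ip_i(1-p_i)\sin^2(ta_i/2)-\eta^2t^2/8\Big).$$

The sum controls $1\le|t|\le2T$ and the last term controls $|t|>2T$. So the integral of $(1+t^2)|\hat g|$ over $|t|\ge1$ is negligible. For $|t|\le1$, comparison factor by factor gives

$$|\hat g(t)-e^{-s^2t^2/2}|\le Cs^2|t|^3e^{-cs^2t^2}+\eta^2.$$

Fourier inversion yields both bounds. ∎

The next lemma is the main estimate. It controls a density in $r-1$ dimensions by redistributing the jobs of only two processors at a time.

**Lemma 4.** *Let $2\le r\le q$, $d(a)\le7/8$ and $u_r(a)\ge-r$. Then $|\partial u_r/\partial a_i|\le C\omega r/N$ for every $i$.*

*Proof.* The hypothesis gives $f_r\ge N^{-r}$ and hence $P_a\le N^{21r}P_0$. Fix a grid of spacing $1/N$ in $[1/2,T]$. Restricting the minimum in (10) to this grid changes $Q$ by at most 2.

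We first show that some processor has a large $Q$. If $Q(B_j)\le\kappa m_r/4$ for all $j$, there are grid points $t_1,\dots,t_r$ with $\sum_i\sin^2(t_{\sigma_i}a_i)\le\kappa N/2$. For fixed $t_j$ this is, under $P_0$, a sum of independent variables in $[0,1]$ with mean at least $\kappa N$. By the Chernoff bound, the event has $P_a$-probability at most $N^{Cr}e^{-\kappa N/8}$, which is negligible.

For a set $U$, let $g_U$ be the density of $\sum_{i\in U}\pm a_i$, with fair independent signs, plus a centred Gaussian of variance $2\eta^2$. This density is even. If $Q(U)\ge\kappa m_r/32$, Lemma 3 and $g_U'(0)=0$ give

$$g_U(0)\ge\frac c{\sqrt N},\qquad\frac{g_U'(x)}{g_U(x)}=-(1+O(\omega))\frac x{V_U}\quad(|x|\le2).\tag{11}$$

Condition $P_a$ on $U=B_1\cup B_l$ and on the jobs of all other processors. The split of $U$ is then a fair random split, reweighted by $\varphi_{\sqrt2\eta}(S_1-S_l)/g_U(0)$. When (11) applies, this weight is at most $N^{21}$.

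If $Q(U)\ge\kappa m_r/4$, a Chernoff bound at each grid point shows that a fair split has $Q(B_1)<\kappa m_r/32$ with negligible probability. We sum over $l$ and use the first step and symmetry. Up to negligible $P_a$-probability, *every* processor has $Q(B_j)\ge\kappa m_r/32$.

A fair split has $|V_{B_1}-V_{B_l}|>\omega V_U$ with probability at most $2\exp(-\omega^2V_U/8)$. This is negligible when $Q(U)\ge\kappa m_r/32$. Applying it to all pairs, we get $V_{B_j}=(1+O(\omega))V/r$ for all $j$, again up to negligible probability.

Now differentiate (5). By symmetry and $X_1=r^{-1}\sum_l(S_1-S_l)$,

$$\frac{\partial\ln f_r}{\partial a_i}=-\frac{\langle X_{\sigma_i}\rangle_a}{\eta^2}=-\frac{r-1}{r\eta^2}\langle S_1-S_2\mid\sigma_i=1\rangle_a=\frac{2(r-1)}r\Big\langle\frac{g_U'(a_i)}{g_U(a_i)}\,\Big|\,\sigma_i=1\Big\rangle_a.\tag{12}$$

In the last step we averaged over the split of $U=(B_1\cup B_2)\setminus\{i\}$. The ratio in (12) is always bounded by $N/\eta^2$, and $P_a(\sigma_i=1)=1/r$. So the exceptional events contribute a negligible amount. Outside them (11) holds with $V_U=(2+O(\omega))V/r$. Thus (12) equals $-(r-1)a_i/V+O(\omega r/N)$, and the main term cancels the derivative of $\frac{r-1}2\ln V$. ∎

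We remove the hypothesis on $u_r$ by induction on the number of processors. Let $B=B_1$, which under $P_0$ contains each job independently with probability $1/r$. Put

$$G(B)=\varphi_\eta\Big(\sqrt{\tfrac r{r-1}}\,(A_B-A/r)\Big),$$

and let $P_*$ be the $P_0$-law of $B$ reweighted by $G/\langle G\rangle_0$.

**Proposition 5.** *Let $d(a)\le1/8$ and $2\le r\le q$.*

*(i) $|u_r(a)-u_{r-1}(a)|\le C\omega$, and hence $|u_r(a)|\le C\omega r$.*

*(ii) If $a'\in[-2,2]^N$ differs from $a$ in at most $3N/4$ coordinates, then*

$$|u_r(a')-u_r(a)|\le\frac{C\omega\|a'-a\|_1}{m_r},\qquad\Big|\ln\frac{f_r(a')}{f_r(a)}\Big|\le\frac{C\|a'-a\|_1}{m_r}.$$

*(iii) For every family $\mathcal E$ of sets, $P_a(B_1\in\mathcal E)=(1+O(\omega))P_*(\mathcal E)$ up to a negligible additive error.*

*Proof.* Assume (ii) and $|u_{r-1}(a)|\le C\omega r$ for $r-1$ processors. Both are trivial for one processor. We have $|X|^2=\frac r{r-1}X_1^2+|X'|^2$, where $X'$ is the imbalance among the other processors. Therefore

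$$f_r(a)=\langle G(B)\,f_{r-1}(a^B)\rangle_0.\tag{13}$$

Lemma 3 gives $\langle G\rangle_0=(1+O(\omega))(2\pi V/r)^{-1/2}$. In particular $P_*\le N^{21}P_0$.

Call $B$ typical if $|B|\le\frac32m_r$ and $|V_B-V/r|\le\omega V/r$. The other sets have negligible $P_0$-probability. For typical $B$ we have $(V-V_B)/(r-1)=(1+O(\omega/r))V/r$, so (ii) gives

$$f_{r-1}(a^B)=e^{O(\omega)}F,\qquad F=(2\pi V/r)^{-(r-2)/2}e^{u_{r-1}(a)}.$$

For all $B$ with $|B|\le3N/4$, (ii) gives $f_{r-1}(a^B)\le CFe^{C|B|/m_r}$. The exponential has bounded second moment under $P_0$. By the Cauchy–Schwarz inequality, the atypical sets among these contribute a negligible multiple of $F\langle G\rangle_0$ to (13). So do the sets with $|B|>3N/4$, since they have probability at most $e^{-cN}$ and $f_{r-1}\le\eta^{-r}\le N^{Cr}F$. Hence $f_r(a)=e^{O(\omega)}F\langle G\rangle_0$, which is (i). Inserting the indicator of $\mathcal E$ in (13) gives (iii).

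On the segment from $a$ to $a'$ we have $d\le7/8$. Lemma 4 applies as long as $u_r\ge-r$, and it allows a total change of only $O(\omega r)$. By (i), $u_r$ never reaches $-r$ on the segment. This proves the first bound in (ii). The second follows because $V\ge4\kappa N$ on the segment. The constants in (ii) come from Lemma 4 and $\kappa$ alone, so no constant grows during the induction. ∎

Part (i) proves Theorem 2. We record two further consequences for $d(a)\le1/8$. First,

$$f_{q-j}(a^W)\le N^{Cj}f_q(a)\qquad\text{if }1\le j<q\text{ and }|W|\le2jm.\tag{14}$$

For $j\le q/4$ this follows from (ii) and from $f_{r-1}\le Nf_r$, a consequence of (i). For $j>q/4$ use $f_{q-j}\le\eta^{-q}$ and $f_q\ge N^{-q}$.

Second, let the event $\mathcal E$ depend only on the jobs of $j$ given processors, and let it imply that they hold at most $2jm$ jobs. Factorise $\gamma$ as in (13) and bound the factor belonging to these processors by $\eta^{-j}$. Then (14) gives

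$$P_a(\mathcal E)\le N^{Cj}P_0(\mathcal E).\tag{15}$$

For $j=q$ this is the bound $P_a\le N^{21q}P_0$.

## 5. Job numbers and overlaps

Fixing the load of a processor removes only part of the fluctuation of its number of jobs. The fraction of the variance that remains is $v(a)=1-A^2/(NV)$. We call $a\in[-2,2]^N$ *admissible* if $d(a)\le1/8$ and $|v(a)-v|\le1/L$. The next two lemmas hold uniformly in admissible $a$.

**Lemma 6.** *For $2\le r\le q$ processors and fixed $y>0$,*

$$\langle|n_1-m_r|\rangle_a\le C\sqrt{m_r},\qquad P_a\big(|n_1-m_r|\ge y\sqrt{m_rL}\big)\le N^{-y^2/(2v)+o(1)}.$$

*If $r\to\infty$, then also $P_a\big(n_1\le m_r-y\sqrt{m_rL}\big)\ge N^{-y^2/(2v)-o(1)}$.*

*Proof.* By Proposition 5(iii) we may work with $P_*$. The numbers $c_i=1-a_iA/V$ are bounded, with $\sum_ic_ia_i=0$ and $\sum_ic_i^2=Nv(a)$. Put

$$Y=\sum_ic_i\big(\mathbf 1_{i\in B}-1/r\big)=|B|-m_r-\frac AV(A_B-A/r).$$

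Up to negligible $P_*$-probability, $Y$ is within 1 of $|B|-m_r$.

Tilt $P_0$ by $e^{\theta Y}$, where $\theta=O(\sqrt{L/m_r})$. The jobs remain independent, with inclusion probabilities

$$p_i=\tfrac1r+\tfrac1r\big(1-\tfrac1r\big)\theta c_i+O(\theta^2/r).$$

Since $\sum_ic_ia_i=0$, the mean of $A_B$ moves by only $O(m_r\theta^2)=O(L)=O(\sqrt{m_r})$. By Lemma 3, the tilted average of $G$ is within a constant factor of $\langle G\rangle_0$. Consequently

$$\ln\langle e^{\theta Y}\rangle_*=\ln\langle e^{\theta Y}\rangle_0+O(1)=\tfrac12\big(1-\tfrac1r\big)v(a)\,m_r\theta^2+O(1+m_r|\theta|^3).\tag{16}$$

The choice $\theta=\pm m_r^{-1/2}$ gives the first claim. Markov's inequality with $\theta=\pm(y/v)\sqrt{L/m_r}$ gives the second.

If $r\to\infty$ and $\theta=x\sqrt{L/m_r}$ with fixed $x$, then (16) divided by $L$ tends to $vx^2/2$. By the Gärtner–Ellis theorem [11], $Y/\sqrt{m_rL}$ satisfies a large deviation principle with speed $L$ and rate function $y^2/(2v)$. This holds along every sequence of admissible vectors and gives the last claim. ∎

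For the overlaps we use a lemma of Bilu and Linial [12, Lemma 3.3], applied to the symmetric matrix with off-diagonal blocks $R$ and $R^{\mathsf T}$. In this form it says the following. Let $0<\beta<1$, suppose that all rows and columns of $R$ have $\ell^1$-norm at most 3, and suppose that

$$|\mathbf 1_J^{\mathsf T}R\,\mathbf 1_{J'}|\le\beta\sqrt{|J||J'|}\quad\text{for all }J,J'.\tag{17}$$

Then $\|R\|=O(\beta\ln(3e/\beta))$.

**Lemma 7.** *Fix $\alpha>0$. Two independent samples from $P_a$, with $q$ processors, have $\|R\|>\alpha$ with negligible probability.*

*Proof.* By Proposition 5(iii) and the Chernoff bound, we may assume that all job numbers of both schedules are within $\omega m$ of $m$. The condition on rows and columns then holds. It implies (17) unless the ratio of $|J|$ and $|J'|$ lies between $\beta^2/9$ and $9/\beta^2$.

Fix a small $\beta$, such a pair $J,J'$, and the second schedule. Under $P_0$, the number of jobs placed in $J$ by the first schedule and in $J'$ by the second is binomial. Its mean is $(1+O(\omega))m|J||J'|/q$, and $|J||J'|/q\le\sqrt{|J||J'|}$. By Bernstein's inequality, (17) fails with $P_0$-probability at most $2\exp(-cm(|J|+|J'|))$. Passing to $P_a$ by (15) costs a factor $N^{C|J|}$, and there are at most $q^{|J|+|J'|}$ pairs of given sizes. Since $m\ge L^2$, the total is negligible. ∎

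## 6. Low lying configurations

We now separate the noise from the instance. Let

$$a=b+N^{-3}z,$$

where $b$ has independent coordinates with density $\rho$ and $z$ is an independent standard Gaussian vector. Since $\rho$ has bounded variation, the laws of $a$ and $b$ are at total variation distance $O(N^{-2})$. So it suffices to prove Theorem 1 for this $a$.

Let $\Omega$ be the event that $\|z\|_\infty\le N$ and $d(a)\le1/16$. With probability tending to one, $b$ satisfies

$$d(b)\le\tfrac1{16},\qquad|v(b)-v|\le\tfrac1{2L},\qquad\sum_ib_i\ge\tfrac12\mu_1N,\qquad\mathbb P(\Omega^c\mid b)\le e^{-cN}.$$

The last property follows from Markov's inequality. We fix such a $b$, so that $\mathbb P$ and $\mathbb E$ refer to $z$, and we put $f=f_q(b)$.

On $\Omega$ the vector $a$ is admissible and $f_q(a)=(1+o(1))f$. To see the latter, use Proposition 5(ii) to compare both $a$ and $b$ with a vector that takes half of its coordinates from each. Off $\Omega$ we still have $f_q(a)\le N^{21q}f$.

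Define the window $D_\lambda=h_\lambda K$ by $Mf|D_\lambda|=\lambda$. We say that $\sigma$ is in $D_\lambda$ if $X(\sigma)\in D_\lambda$. For $1\le\lambda\le N^C$, Proposition 5(i) gives

$$h_\lambda=N^{O(1)}q^{-N/(q-1)},\tag{18}$$

as both an upper and a lower bound. In particular $h_\lambda$ is negligible.

The noise makes the density of the loads flat on the scale $\eta$. This links the tiny windows $D_\lambda$ to the measure $P_a$.

**Lemma 8.** *Let $\Psi$ be a linear map from $\mathbb R^N$ to a Euclidean space with $\Psi\Psi^{\mathsf T}\ge N^{-4}I$. For every Borel set $D$ within distance $\eta$ of the origin,*

$$\mathbb P(\Psi a\in D)=|D|\big[(1+O(1/N))\,\mathbb E\gamma(\Psi a)+O(e^{-N^3})\big].$$

*Proof.* The covariance $\Sigma$ of $\Psi a$ is at least $N^{-10}I$. Its density is $p(x)=p_{\max}e^{-w(x)^2/2}$, with $p_{\max}\le N^{5N}$ and $w(x)=|\Sigma^{-1/2}(x-\Psi b)|$. On the ball $|x|\le N^2\eta$ we have $|w(x)-w(0)|\le N^{-13}$. If $w(0)\le N^2$, then $p=(1+O(1/N))p(0)$ on this ball. Otherwise $p\le e^{-N^3}$ there. The mass of $\gamma$ outside the ball is at most $e^{-N^4/3}$. ∎

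For a tuple of schedules let $\Psi a=(X(\sigma^1),\dots,X(\sigma^k))$. For $x^1,\dots,x^k\in\mathbb V_q$,

$$|\Psi^{\mathsf T}(x^1,\dots,x^k)|^2=\sum_{r,j}n_j(\sigma^r)(x_j^r)^2+m\sum_{r\ne r'}(x^r)^{\mathsf T}R(\sigma^r,\sigma^{r'})\,x^{r'}.\tag{19}$$

Fix $k$, and let $\mathcal F$ be a family of $k$-tuples of schedules without idle processors. Suppose that $\mathcal F$ is invariant under relabelling each schedule and that all its tuples satisfy the hypothesis of Lemma 8. Let $F_1,\dots,F_k$ be Borel subsets of $D_\lambda$ with $\lambda\le N^C$. Sum Lemma 8 over $\mathcal F$ and use (9). The expected number of tuples of representatives in $\mathcal F$ with $X(\sigma^r)\in F_r$ for all $r$ is

$$\prod_{r=1}^k\big(Mf|F_r|\big)\cdot\Big[(1+o(1))\,\mathbb E\big(P_a^{\otimes k}(\mathcal F)\mathbf 1_\Omega\big)+\text{negligible}\Big].\tag{20}$$

Until the end of section 7 assume $m\ge(2v+\varepsilon)L^3$. Put $\Delta=\sqrt{(2v+\varepsilon/2)mL}$ and call a schedule *regular* if

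$$\max_j|n_j-m|\le\Delta,\qquad\sum_j|n_j-m|\le q\sqrt m\,L^{1/4}.\tag{21}$$

By Lemma 6, the regular schedules have $P_a$-probability $1-o(1)$ on $\Omega$. A schedule with an idle processor has $|X|\ge A/q\ge1$ on $\Omega$. Together with (20) for $k=1$, this shows that for fixed $\lambda$ all schedules in $D_\lambda$ are regular, with probability tending to one.

Given $\alpha>0$, call a regular schedule $\sigma$ *$\lambda$-crowded* if there is a regular $\sigma'$ in $D_\lambda$ that is not a relabelling of $\sigma$ and has $\|R(\sigma,\sigma')\|>\alpha$.

**Lemma 9.** *Fix $\alpha$ and $C_0$, and let $1\le\lambda\le N^{C_0}$. The expected number of $\lambda$-crowded representatives in $D_\lambda$ tends to zero.*

*Proof.* Write $D=D_\lambda$ and $h=h_\lambda$. We may assume $A/q\ge1$, since this fails with probability less than $e^{-N^3}$.

Let $\sigma'$ crowd $\sigma$, with both in $D$. Join a processor of $\sigma$ to a processor of $\sigma'$ if they have a job in common. All loads are within $qh$ of $A/q$, so each component of this bipartite graph has equally many processors on both sides. As $\sigma'$ is not a relabelling of $\sigma$, some component has $\ell\ge2$ processors on each side. Let $J$ be its processors in $\sigma$, let $n_J$ be its number of jobs, and let $W$ be the set of all other jobs. The restriction of $\sigma'$ to the component is a schedule $\tau$ on $\ell$ processors.

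Lemma 8 applies to $\Psi a=(X(\sigma),X(\tau))\in\mathbb V_q\times\mathbb V_\ell$. Indeed, the coordinates of $\Psi^{\mathsf T}(x,x')$ are $x_{\sigma_i}+x'_{\tau_i}$, with the second term absent for $i\in W$. Suppose they are all bounded by 1. Connectivity and $\sum_lx_l'=0$ give $|x'_l|\le2q$, and then $|x_j|\le2q+1$. Hence $|(x,x')|^2\le N^4$.

If $\ell=q$, then (20) with $k=2$ and Lemma 7 show that the expected number of such pairs is negligible.

Now let $2\le\ell<q$, and put $\ell'=q-\ell$ and $s=\min(\ell,\ell')$. The vector $X(\tau)$ lies in the orthogonal projection $D'$ of $D$ onto $\mathbb V_\ell\times\{0\}$. We have

$$|D'|\le(2qh)^{\ell-1},\qquad|D'|\le e\,(q^2/h)^{\ell'}|D|.$$

For the second bound, note that $(1+1/q)D$ contains the $h/q$-neighbourhood of $D$. Its fibre over each point of $D'$ thus has volume at least $(h/q^2)^{\ell'}$.

Each crowded representative with such a component gives at least $q!\,\ell!$ labelled triples $(\sigma,J,\tau)$. We apply Lemma 8 to each triple. The sum of $\gamma(X(\tau))$ over $\tau$ is at most $\ell^{n_J}f_\ell(a^W)$. Here $f_\ell(a^W)\le\eta^{-\ell}$, and on $\Omega$ also $f_\ell(a^W)\le N^{C\ell'}f$ by (14). The complement of $\Omega$ adds only a relative error $N^{Cq}e^{-cN}$ to these bounds. The sum of $\gamma(X(\sigma))$ over $\sigma$ is at most $q^Nf_q(a)$. The expected number of these representatives is therefore at most

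$$C\lambda\binom q\ell\frac{|D'|}{\ell!}\min\big(\eta^{-\ell},N^{C\ell'}f\big)\max\ell^{n_J},$$

where the maximum is over regular $\sigma$ and $|J|=\ell$.

If $s=\ell$, use the first bound on $|D'|$ and the first entry of the minimum. If $s=\ell'$, use the second of each, together with $f|D|=\lambda q!/q^N$. In both cases (18) gives the bound

$$N^{Cs}\max\exp\big((n_J-m\ell)\ln\ell-m\Gamma(\ell)\big),\tag{22}$$

where

$$\Gamma(\ell)=\frac{\ell-1}{q-1}\,q\ln q-\ell\ln\ell=\ell\ln\frac q\ell-\frac{\ell'\ln q}{q-1}.$$

The exponent $\Gamma$ also appears in [10], where $n_J=m\ell$. The threshold comes from the additional term in (22).

The function $\Gamma(\ell)-(\ell-1)(q-\ell)/(2q)$ is concave on $[1,q]$ and vanishes at both ends. Hence $\Gamma(\ell)\ge s/8$. By (21), $|n_J-m\ell|\le s\Delta$. Our assumption on $m$ provides a constant $0<\delta<e^{-6}$ with

$$\Delta L\le(1-3\delta)m.$$

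We claim that the exponent in (22) is at most $-cms$. If $q\le\sqrt N$, this holds because $\Delta L=o(m)$. For $q>\sqrt N$ there are three cases.

- If $s\ge\delta q$, the second condition in (21) gives $|n_J-m\ell|L=O(qmL^{-1/4})=o(ms)$.
- If $\ell<\delta q$, then $\Gamma(\ell)\ge(\ell-1)\ln(q/\ell)-\ln\ell\ge2\ell$, while the first term of the exponent is at most $m\ell$.
- If $\ell'<\delta q$, then $\ln(q/\ell)\ge\ell'/q$ gives $\Gamma(\ell)\ge(1-2\delta)\ell'$, while the first term is at most $(1-3\delta)m\ell'$.

The sum of (22) over $\ell$ is thus at most $2\sum_{s\ge1}N^{Cs}e^{-cms}$, which tends to zero. ∎

Lemma 9 and the regularity of low lying schedules give the claim about overlaps in Theorem 1(a), once the levels are known to converge.

## 7. Poisson statistics

Lemma 9 concerns pairs of schedules. Poisson convergence needs more: crowding must stay unlikely when $k$ given schedules are forced into the window. In a large window this follows from Jensen's inequality. We transfer it to a small window by a dilation.

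By a diagonal argument, let $\alpha\to0$ and let $\lambda'$ grow faster than every power of $N$, both so slowly that Lemma 9 holds for $\alpha,\lambda'$ and the probability in Lemma 7 still tends to zero. Fix $k$ and $\lambda\ge1$.

Call a $k$-tuple of regular schedules *separated* if all its overlap matrices have norm at most $\alpha$. By (19), such a tuple has $\Psi\Psi^{\mathsf T}\ge\frac m2I$. In particular its members are different partitions. By Lemmas 6 and 7 and (20), for $F_r\subset D_\lambda$ the expected number of separated tuples of representatives with $X(\sigma^r)\in F_r$ is

$$\prod_{r=1}^kMf|F_r|+o(1).\tag{23}$$

Let $\mathcal N(\lambda_1,\lambda_2)$ be the expected number of separated tuples of representatives in $D_{\lambda_1}$ that have a $\lambda_2$-crowded member.

**Lemma 10.** *$\mathcal N(\lambda,\lambda)\to0$.*

*Proof.* Fix $\nu>\max(\lambda,k)$. Let $Z$ count the regular representatives in $D_\nu$ that are not $\lambda'$-crowded. By (23) and Lemma 9, $\mathbb EZ\to\nu$. The product $Z(Z-1)\cdots(Z-k+1)$ counts exactly the separated tuples in $D_\nu$ without a $\lambda'$-crowded member. It is at least $(Z-k)_+^k$. Jensen's inequality and (23) give

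$$\mathcal N(\nu,\lambda')\le\nu^k-(\nu-k)^k+o(1)\le k^2\nu^{k-1}+o(1).\tag{24}$$

We need two facts about the uniform measure on $D_\lambda$. By symmetry it has mean zero and covariance $\varsigma^2I$ for some $\varsigma>0$.

First, a linear functional $Y$ of a uniform point of a convex body is log-concave. If $\mathbb EY^2\le1$, then $|Y|>x$ has probability at most $e^{1-x}$ [13, Lemma 5.7].

Second,

$$\{x\in\mathbb V_q:\|x\|_\infty\le c\varsigma\}\subset D_\lambda.\tag{25}$$

Indeed, by the tail bound and Hölder's inequality each coordinate has mean absolute value at least $2c\varsigma$, for some $c>0$. So some $x^*\in D_\lambda$ has $\|x^*\|_1\ge2cq\varsigma$. The sum of its $j$ largest coordinates is concave in $j$, vanishes at $0$ and $q$, and reaches $cq\varsigma$. It is therefore at least $c\varsigma\min(j,q-j)$. Thus $x^*$ majorises every $x$ on the left of (25). By Rado's theorem [14], such an $x$ is a convex combination of permutations of $x^*$.

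Now fix a separated tuple and put $\Psi^+=\Psi^{\mathsf T}(\Psi\Psi^{\mathsf T})^{-1}$. The columns of $\Psi$ have norm at most $\sqrt k$, so the rows of $\Psi^+$ have norm at most $2\sqrt k/m$. By the tail bound, the set

$$\mathcal X=\{x\in D_\lambda^k:\|\Psi^+x\|_\infty\le6\sqrt k\,L\varsigma/m\}$$

misses at most a fraction $1/N$ of the volume of $D_\lambda^k$. By Lemma 8, the events $\Psi a\in D_\lambda^k\setminus\mathcal X$ contribute $o(1)$ to $\mathcal N(\lambda,\lambda)$ when summed over all tuples.

Let $\mathcal A\subset\mathbb R^N$ be the set of $a$ for which $\Psi a\in\mathcal X$ and the tuple has a $\lambda$-crowded member. Define $t=O(1/q)$ by $(1+t)^{q-1}=\nu/\lambda$, and put

$$\Theta=I+t\,\Psi^+\Psi.$$

Then $\Psi\Theta=(1+t)\Psi$ and $\det\Theta=(\nu/\lambda)^k$. For $a\in\mathcal A$, the tuple lies in $D_\nu$ in the instance $\Theta a$.

The schedule $\sigma'$ that causes the crowding has at most $2m$ jobs on each processor. So each coordinate of $X(\sigma')$ changes by at most $CtL\varsigma$. By (25) and convexity, its new value lies in $(1+CtL)D_\lambda$. Since $(1+CtL)^{q-1}\le N^{C'}$, this set is contained in $D_{\lambda'}$. The tuple therefore has a $\lambda'$-crowded member in the instance $\Theta a$.

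On $\mathcal A$ the displacement $|\Theta a-a|$ is negligible. It changes the Gaussian density of $a$ by a factor $1+o(1)$ wherever $|z|\le N^2$, and the remaining region has probability less than $e^{-N^3}$. Hence

$$\mathbb P(\mathcal A)\le(1+o(1))(\lambda/\nu)^k\,\mathbb P(\Theta\mathcal A)+e^{-N^3}.$$

Summing over tuples and using (24), we get

$$\mathcal N(\lambda,\lambda)\le(\lambda/\nu)^k\mathcal N(\nu,\lambda')+o(1)\le k^2\lambda^k/\nu+o(1).$$

As $\nu$ was arbitrary, the lemma follows. ∎

*Proof of Theorem 1(a).* Let $\Pi$ be the set of regular representatives in $D_\lambda$ that are not $\lambda$-crowded. By section 6, with probability tending to one $\Pi$ contains every representative in $D_\lambda$. The ordered $k$-tuples of distinct elements of $\Pi$ are exactly the separated tuples in $D_\lambda$ with no $\lambda$-crowded member. By Lemma 10, all mixed factorial moments of $\Pi$ are given by (23).

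Take the $F_r$ to be shells $D_{\lambda_2}\setminus D_{\lambda_1}$, for which $Mf|F_r|=\lambda_2-\lambda_1$. By the method of factorial moments, the numbers of levels in disjoint shells converge to independent Poisson variables with these means. Since $\lambda$ is arbitrary and $f_q(a)/f\to1$ in probability, the points $\Lambda(H_i)$ converge to a Poisson process of unit intensity on $[0,\infty)$. For fixed $q$, the same argument applies with the shells replaced by rescaled bounded Borel subsets of $\mathbb V_q$. ∎

## 8. Breakdown of the REM

We now prove Theorem 1(b). Almost all of the density of states comes from schedules in which some processor has unusually few jobs, and none of these schedules reaches the predicted ground state.

Assume $L^2\le m\le(2v-\varepsilon)L^3$, so that $\ln q=(1-o(1))L$. Put $y^2=2v-\varepsilon/2$ and $\Delta=y\sqrt{mL}$. Then $\Delta=o(m)$ and $\Delta\ln q\ge(1+c)m$. Call a processor *short* if it has at most $n_0=\lfloor m+1-\Delta\rfloor$ jobs. We keep the setting of section 6 up to (20), and take $\lambda=N^{C_0}$ with $C_0>0$ fixed.

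The number of sets $B$ with $|B|\le n_0$ is at most $(eN/n_0)^{n_0}\le e^mq^{n_0}$. For each of them $A_B-A/q$ is Gaussian with standard deviation at least $N^{-4}$. By (18), the probability that one of these sets has $|A_B-A/q|\le qh_\lambda$ is at most

$$N^Ce^mq^{n_0-m}\le N^{C+1}e^mq^{-\Delta}\le N^{C+1}e^{-cm}\to0.\tag{26}$$

So with probability tending to one, no schedule in $D_\lambda$ has a short processor.

Next we show that, on $\Omega$, the schedules without a short processor have negligible $P_a$-probability. Write $y^2/(2v)=1-3\delta$ and reveal the jobs of the first $j_0=\lfloor N^{1-\delta}\rfloor$ processors, one processor at a time. Up to negligible probability none of them has more than $2m$ jobs.

Suppose $j<j_0$ such processors have been revealed, and let $W$ be the set of their jobs. The remaining jobs are distributed according to $P_{a^W}$ with $r=q-j$ processors, after the zero-length jobs in $W$ are deleted. This deletion can only lower the job numbers. Since $|W|=O(N^{1-\delta}L^3)$, the vector $a^W$ is admissible, and $m\le m_r\le m+1$. By Lemma 6, the next processor is short with conditional probability at least $N^{-1+2\delta}$. The probability that none is short is therefore at most $(1-N^{-1+2\delta})^{j_0}$ plus a negligible term, and this is negligible.

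By (20) with $k=1$, the expected number of representatives in $D_\lambda$ without a short processor tends to zero. Together with (26), this shows that $D_\lambda$ contains no schedule with probability tending to one. Since $C_0$ is arbitrary and $f_q(a)/f\to1$ in probability, Theorem 1(b) follows. ∎

## 9. Conclusions and outlook

For independent running times with a common density of bounded variation on $[0,1]$, the low lying spectrum of the MSP is that of a REM from two processors up to $(1-\varepsilon)N/(2v\ln^3N)$ processors. Just beyond this point the prediction (6) fails. The threshold is the same for all symmetric convex cost functions (2), and it depends on the running times only through their first two moments.

Several questions remain. We have not located the ground state beyond the threshold, and Theorem 1(b) does not exclude Poisson statistics under a different normalisation. A natural candidate is the density of states of the schedules without short processors. If all processors receive the same number of jobs, the mechanism of section 8 is absent, and we expect the REM to survive for larger $q$. Finally, we have treated only the bottom of the spectrum. The conjecture of [4] on levels near a fixed positive energy, for $q\ge3$, is not addressed here.
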